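\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\boldsymbol{\sigma}}

\title{\LARGE\bfseries A Triple-Logarithmic Barrier for Deterministic Limited Rate Weight-Balancing Over Anonymous Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weight-balancing by deterministic anonymous agents with one-bit simplex broadcasts is studied. Lee, Michelusi and Scutari obtained the rate $O(1/k)$ on each fixed digraph. This paper asks what can be guaranteed simultaneously on all strongly connected digraphs with degrees at most $\Delta$, whatever their size. An algorithm that knows $\Delta$ is given which brings the total imbalance below $\varepsilon$ times the total weight in $O(\log\log\Delta+\varepsilon^{-1}\log\log\log\Delta)$ iterations. The main result is a matching lower bound, valid for every deterministic anonymous algorithm and for $24\le1/\varepsilon\le2^{\sqrt{\log\log\Delta}}$. Thus the triple logarithm belongs to the problem. Moreover, no such algorithm with a fixed number of bits attains the rate $1/k$ with an absolute constant before $(\log\Delta)^{\Omega(1)}$ iterations, although real-valued messages attain it from the start. Both bounds extend to any number of bits per broadcast.
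\end{abstract}

\section{Introduction}
A weighted digraph is balanced when every node sends out as much weight as it takes in. Balanced weights allow averaging and optimization methods to run over one-way links, and the agents usually have to compute them over those same links. Lee, Michelusi and Scutari \cite{LMS18} showed that a single broadcast bit per iteration is enough for this. Their agents are deterministic, have no identifiers and know their out-degrees. The total imbalance after $k$ iterations is $O(1/k)$.

The constant in that bound depends on the digraph, and strongly so. In the worst case over digraphs of degree two, the ratio of imbalance to weight produced by their algorithm is $\Omega(1/\log\log k)$. With real-valued messages, the same ratio can be made at most $2/(k+1)$ on every digraph (cf.~Sec.~\ref{sec:bench}). We ask how much of this \emph{size-independent} guarantee survives a rate constraint when the algorithm may be redesigned freely. The existing literature does not answer this question.

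\subsection{Related works}
\noindent\textbf{Distributed weight-balancing}:
The schemes in \cite{GC12,RCH14} do not work under a prescribed bit budget, and their guarantees depend on the number of agents $N$ or on the digraph. The journal version \cite{LMS21} of \cite{LMS18} allows any prescribed number of bits. It again obtains $O(1/k)$, through a waiting time of order $N^{2N-2}$. Exact average consensus over unbalanced digraphs with a fixed number of bits is achieved in \cite{ACDC}, where the agents know the diameter. The relative $\ell_1$ criterion adopted below is the one used for matrix balancing in \cite{AP23}.

\noindent\textbf{Lower bounds}:
The communication needed to compute stationary probabilities of a Markov chain is studied in \cite{ST08}. Lower bounds of order $1/k$ are known for Mann-type fixed-point iterations \cite{CC23}, with no rate constraint. Bounds in terms of the maximum degree are classical for local algorithms with unrestricted messages \cite{KMW16}. For one-bit anonymous \emph{undirected} dynamic networks, \cite{BDV26} proves nearly matching bounds, polynomial in $N$, for computing global functions. We use two standard ideas: anonymous agents with equal histories behave equally \cite{Ang80}, and short messages allow few histories (see, e.g., \cite{BDV26}).

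Applied directly to our problem, these ideas yield the \emph{sum} of a distance term and an information term. Such a sum is sometimes the true complexity, because messages can be pipelined. For example, leader election on undirected networks of diameter $D$ takes $\Theta(D+\log N)$ bit rounds \cite{CMRZ19}. We show that for simplex weight-balancing the sum is not attainable.

\subsection{Summary of the main contribution}
Let $\Delta$ bound the degrees and let $W=\log\log\Delta$. For deterministic anonymous agents broadcasting $B$ bits per iteration, we prove that relative imbalance $\varepsilon$, on digraphs of all sizes, takes
\begin{equation}\label{eq:main}
\Theta\Big(\frac1\varepsilon+\frac{W}{B}+\frac{\log W}{B\,\varepsilon}\Big)
\end{equation}
iterations whenever $24\le1/\varepsilon\le2^{\sqrt W}$. The upper bound holds for all $\varepsilon\in(0,1]$. The first two terms account for distance and for information. The third says that about $\log W$ bits must be paid again at \emph{every hop}.

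The first contribution is the lower bound. It puts no restriction on memory, computation or the form of the updates. Its proof rests on two ideas.
\begin{enumerate}
\item An algorithm may put enormous weights wherever it finds balancing easy. We neutralize this freedom by building all our digraphs from copies of one extremal tree, the \emph{seed}, downstream of which weight can grow only slowly (cf.~Lemmas~\ref{lem:seed} and \ref{lem:close}).
\item We maintain, at many scales at once, a small and a large tree whose roots have so far sent the same symbols. An agent that listens to all these scales can report only a few of them promptly. Every other scale is delayed by many iterations at the cost of one hop (cf.~Proposition~\ref{prop:mask}).
\end{enumerate}

The second contribution is a matching algorithm. As in \cite{LMS18}, each agent passes on its balance by raising all its outgoing weights equally. The increments are multiplicative, and they come from a differential logarithmic quantizer in the style of \cite{CBZ10}, applied here to the \emph{logarithms} of the weights.

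Section~\ref{sec:back} fixes the model. Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:alg} the upper bound. Section~\ref{sec:opt} combines them, and Section~\ref{sec:concl} states what remains open.

\section{Notation and Background}\label{sec:back}
\subsection{Notation}
Logarithms are in base two. Inequalities between vectors hold entrywise, and $\mathbf 1$ is the all-ones vector. For vectors and matrices alike, $\|\cdot\|_1$ is the sum of the absolute values of the entries. Throughout, $k,B\ge1$ and $\Delta\ge16$ are integers, and $W\triangleq\log\log\Delta\ge2$.

\subsection{Basic graph-related definitions}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected digraph with at least two nodes and no loops or parallel edges. Node $i$ has in-neighbors $\mathcal N_i^-$ and out-neighbors $\mathcal N_i^+$, whose numbers are $d_i^-$ and $d_i^+$. A weight matrix $\bA$ has entries $a_{ij}\ge0$ for $(j,i)\in\mathcal E$, and zeros elsewhere.

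\begin{definition}[Relative imbalance]
The \emph{in-flow} of node $i$ is $\sum_ja_{ij}$, and its \emph{balance} is $b_i\triangleq\sum_ja_{ij}-\sum_ja_{ji}$. The \emph{relative imbalance} of $\bA$ is
$\rho(\bA)\triangleq\|\bb\|_1/\|\bA\|_1$, with $\rho(\mathbf0)\triangleq2$.
\end{definition}

\begin{definition}[$B$-bit algorithm]\label{def:alg}
All agents follow one deterministic rule, which may depend on $k$, $B$ and $\Delta$. Agent $i$ knows $d_i^-$ and $d_i^+$, and tells its incoming links apart by an arbitrary local numbering. In each iteration $t=1,\dots,k$ it broadcasts to $\mathcal N_i^+$ one of $2^B$ symbols, computed from its degrees and the symbols it heard before iteration $t$. The $k$ symbols it sends form its \emph{word}. After iteration $k$ it outputs the weights $(a_{ij})_{j\in\mathcal N_i^-}$.
\end{definition}

Algorithm~1 of \cite{LMS18} is of this form with $B=1$. By induction on $k$, what an agent hears and outputs is determined by the degrees and link numberings of the agents that can reach it in at most $k$ hops. We call this property \emph{locality}.

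\begin{definition}[Size-independent rate]
The \emph{worst-case imbalance} of an algorithm is the supremum of $\rho$ over all strongly connected digraphs with in- and out-degrees at most $\Delta$, of any size and with any link numbering. Its infimum over $B$-bit algorithms is denoted by $\rho_B^*(k,\Delta)$. The least $k$ with $\rho^*_B(k,\Delta)\le\varepsilon$ is denoted by $K_B(\varepsilon,\Delta)$.
\end{definition}

\subsection{Two benchmarks}\label{sec:bench}
For $\bu\in\mathbb R^{\mathcal V}$ define
\[
(\bP\bu)_i\triangleq\frac1{d_i^+}\sum_{j\in\mathcal N_i^-}u_j,\qquad
\langle\bu\rangle\triangleq\sum_id_i^+u_i .
\]
Then $\langle\bP\bu\rangle=\langle\bu\rangle$. If every edge leaving $j$ has weight $u_j\ge0$, then $\|\bA\|_1=\langle\bu\rangle$ and $b_i=d_i^+(\bP\bu-\bu)_i$.

With real-valued messages, the agents can form the classical Ces\`aro sum $\bu=\sum_{t=0}^k\bP^t\mathbf1$. It has $\|\bA\|_1=(k+1)|\mathcal E|$ and $\|\bb\|_1\le2|\mathcal E|$, so $\rho\le2/(k+1)$.

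The weights produced by \cite[Algorithm~1]{LMS18}, with the step-size chosen there, lie in $[1,X]$, where $X=2+\log(k+1)$. Take a complete binary out-tree and a complete binary in-tree of depth $D$, with the same root and the same leaves. The edges form a cycle of layers of sizes $2,4,\dots,2^D,2^D,\dots,4,2$. Let $Y\ge2^D$ be the largest weight of a layer. A layer of size $2^{D-j}$ weighs at most $Y\min\{1,2^{-j}X\}$, so $\|\bA\|_1\le(2\log X+6)Y$. For large $D$ the smallest layer weighs at most $Y/2$, so $\|\bb\|_1\ge Y$. The worst-case imbalance of that algorithm is therefore $\Omega(1/\log\log k)$.

\section{Limits of Finite Rate Weight-Balancing}\label{sec:lower}
This section bounds every algorithm in Definition~\ref{def:alg}. Statement (c) below is the main result. Statements (a) and (b) follow quickly from the same lemma.

\begin{theorem}\label{thm:lower}
The following hold.

\noindent\texttt{(a) Distance}: $\rho^*_B(k,\Delta)\ge1/(20k)$.

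\noindent\texttt{(b) Start-up}: If $k\le W/(3B)$, then $\rho_B^*(k,\Delta)\ge1/8$.

\noindent\texttt{(c) Cost per hop}: If $n\triangleq\lfloor W/\log(16k)\rfloor\ge1$, then
\[
\rho_B^*(k,\Delta)\ge\frac1{22}\min\Big\{1,\frac{\log n}{2Bk}\Big\}.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:lower}}
Fix an algorithm, and let $\bar\rho$ be its worst-case imbalance. An agent has finitely many possible histories. Hence in-flows take finitely many values, the largest of which we call $f_{\max}$. On a directed cycle all agents output the same weight. We may assume that it is positive, since otherwise $\bar\rho=2$.

\smallskip
\noindent\underline{Step 1}: Choice of the seed.
Consider an agent with $(d^-,d^+)=(1,2)$ whose $k$ nearest predecessors also have these degrees. By locality, every such agent sends the same word $\omega$ and gives the same weight $a_0$ to its incoming edge.

By a \emph{tree} we mean a finite rooted tree with edges directed toward the root and at most $\Delta$ ordered children per node. We run the algorithm on a tree as follows. Every node, including the root, has out-degree one. Each leaf has in-degree one and hears $\omega$. Every other node hears its children. For a tree $\T$, let $f(\T)$ be the in-flow of its root, and let $w(\T)$ be the sum of the in-flows of all its nodes. The \emph{word of} $\T$ is the word of its root.

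Fix an integer $H\ge2$, to be chosen later, and put $\lambda\triangleq H/(H-1)\le2$.

\begin{definition}[Seed]
A tree is \emph{young} if $f(\T)>0$ and $w(\T)\le Hf(\T)$. The \emph{seed} $\T^\star$ is a young tree that maximizes $w$.
\end{definition}

A seed exists. The root of a path with $k+1$ nodes behaves as on a directed cycle, so it has positive in-flow. The shortest path with $f>0$ has $w=f$ and is young. The weight of any young tree is at most $Hf_{\max}$ and is a sum of numbers from a fixed finite nonnegative set. It therefore takes only finitely many values.

A \emph{seeded tree} is either $\T^\star$ itself, or a new root whose children are the roots of between $1$ and $\Delta$ seeded trees. Let $|\T|$ be the number of copies of the seed used in this construction. The \emph{depth} of a copy is the distance from its root to the root of $\T$. Define
\[
Z(\T)\triangleq\sum_{\text{copies of }\T^\star}\lambda^{\text{depth}} .
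\]

\begin{lemma}\label{lem:seed}
Every seeded tree has $w(\T)\le Z(\T)\,w(\T^\star)$.
\end{lemma}
\begin{IEEEproof}
Equality holds for the seed. Otherwise, let $\T_1,\dots,\T_d$ be the subtrees at the children of the root, so that $w(\T)=f(\T)+\sum_cw(\T_c)$. If $f(\T)>0$, then $w(\T)>w(\T^\star)$, so $\T$ is not young. Hence $f(\T)\le w(\T)/H$, which also holds if $f(\T)=0$. It follows that $w(\T)\le\lambda\sum_cw(\T_c)$, and induction completes the proof.
\end{IEEEproof}

\smallskip
\noindent\underline{Step 2}: From trees to strongly connected digraphs.
Suppose that a large and a small seeded tree have the same word. The agents downstream cannot tell them apart, so they do not carry the flow of the large one.

\begin{lemma}\label{lem:close}
If the seeded trees $\T^+$ and $\T^-$ have the same word, then
\begin{equation}\label{eq:close}
\frac1{\bar\rho}\le2+H\,\frac{Z(\T^+)+2\lambda^{k+1}Z(\T^-)}{|\T^+|}.
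\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $\T^\pm[0]=\T^\pm$, and let $\T^\pm[j]$ consist of a new root over two copies of $\T^\pm[j-1]$. Because the two words agree, $f(\T^+[j])=f(\T^-[j])$ for $j\ge1$. Call this number $f_j$. By locality, $f_j=f_{k+1}$ for $j\ge k+1$. With Lemma~\ref{lem:seed} we obtain
\begin{align*}
\sum_{j\ge1}2^{-j}f_j&\le2\sum_{j=1}^{k+1}2^{-j}f_j\le2^{-k}\,w(\T^-[k+1])\\
&\le2\lambda^{k+1}Z(\T^-)\,w(\T^\star).
\end{align*}
Now $w(\T^+[D])=2^D\big(w(\T^+)+\sum_{j=1}^D2^{-j}f_j\big)$. Since the seed is young, for every $D$,
\begin{equation}\label{eq:treew}
w(\T^+[D])\le2^DHf(\T^\star)\big(Z(\T^+)+2\lambda^{k+1}Z(\T^-)\big).
\end{equation}

Let $D>k$, and let $L$ be the number of leaves of $\T^+$. We close $\T^+[D]$ with an out-tree whose nodes all have degrees $(1,2)$. The edge leaving the root of $\T^+[D]$ is first split into $L$ edges, using $L-1$ nodes. Each of these edges enters a complete binary out-tree with $D$ levels and $2^D$ outgoing edges. The resulting $2^DL$ edges enter the leaves of $\T^+[D]$, one each. The digraph is strongly connected, and its degrees are at most $\Delta$. The leaves of $\T^+[D]$ do hear $\omega$, so this tree behaves as in Step~1.

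Below, $O(1)$ denotes terms bounded independently of $D$. All but $O(1)$ nodes of the out-tree have in-flow $a_0$. At least $2^{D-1}L-O(1)$ of them have balance $a_0-2a_0=-a_0$. Hence the in-flows of the out-tree sum to at most $2\|\bb\|_1+O(1)$, and
\begin{equation}\label{eq:totw}
\|\bA\|_1\le w(\T^+[D])+2\|\bb\|_1+O(1).
\end{equation}

Finally, sum the balances over the roots of the seed copies and all nodes of $\T^+[D]$ downstream of them. The weight entering this set is $2^D|\T^+|f(\T^\star)$, and a single edge leaves it. Thus
\begin{equation}\label{eq:imb}
\|\bb\|_1\ge2^D|\T^+|f(\T^\star)-f_{\max}.
\end{equation}
Divide \eqref{eq:totw} by $\|\bb\|_1$, use \eqref{eq:treew} and \eqref{eq:imb}, and let $D\to\infty$.
\end{IEEEproof}

\smallskip
\noindent\underline{Step 3}: Masking.
In view of \eqref{eq:close}, we want a large tree whose seed copies are almost all shallow, and whose word is that of a much smaller tree. Appending a path hides the difference between two trees for one iteration per hop. The next construction hides it for about $r/2$ iterations per hop.

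\begin{proposition}\label{prop:mask}
Let the integers $n\ge1$ and $1\le r\le k$ satisfy $(16k)^n\le\log\Delta$ and $4^{B(r-1)}\le n$. Put $s\triangleq\lceil k/r\rceil$. For any seed, there are seeded trees $\T^+,\T^-$ with the same word, and an integer $\mu\ge1$, such that:
\begin{enumerate}[(i)]
\item $\T^+$ has $\mu$ \emph{marked} copies, of depth at most $2s+1$;
\item $\T^+$ has at most $2^{-6k}\mu$ other copies, and $|\T^-|\le2^{-6k}\mu$;
\item all copies in both trees have depth at most $2k$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Let $G_j\triangleq n(8k)^j$ for $0\le j\le n$. Since $n\le2^n$, we have $G_n\le\log\Delta$. The construction has $s\le k$ stages. After stage $m$ we hold, for each \emph{scale} $j\in\{1,\dots,n\}$, seeded trees $\T_j^+,\T_j^-$ and integers $\ell_j,g_j,h_j$ with the following properties.
\begin{enumerate}
\item[(P1)] The words of $\T_j^+$ and $\T_j^-$ share their first $\min\{mr,k\}$ symbols. All depths are at most $mr+1$.
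\item[(P2)] $\T_j^+$ has $2^{\ell_j+g_j}$ marked copies, all of depth $h_j$, and at most $2^{\ell_j}$ other copies. Moreover, $|\T_j^-|\le2^{\ell_j}$.
\item[(P3)] $G_j-2mG_{j-1}\le g_j\le G_j$ and $0\le\ell_j\le2mG_{n-1}$.
\end{enumerate}
For $m=0$, let $\T_j^-$ be the seed, and let $\T_j^+$ be a root over $2^{G_j}$ marked seeds. Set $(\ell_j,g_j,h_j)=(0,G_j,1)$.

Suppose that stage $m<s$ is complete, and let $\ell\triangleq\max_j\ell_j$. We form $n$ trees $\mathcal C_1,\dots,\mathcal C_n$. In each of them the root has $n$ groups of children, in the same order, and group $i$ has $2^{\ell-\ell_i}$ members. In $\mathcal C_j$, group $j$ consists of copies of $\T_j^+$, with their marks, and every group $i\ne j$ consists of copies of $\T_i^-$. The in-degree of the root is at most
\[
n2^\ell\le2^{G_0+2kG_{n-1}}\le2^{G_n}\le\Delta .
\]
The tree $\mathcal C_j$ has $2^{\ell+g_j}$ marked copies, of depth $h_j+1$, and at most $n2^\ell$ other copies.

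The roots of $\mathcal C_1,\dots,\mathcal C_n$ have the same degrees. By (P1), they hear the same symbols on each link during the first $mr$ iterations. Their first $mr+1$ symbols therefore coincide. Color scale $j$ by the next $r-1$ symbols of the word of $\mathcal C_j$, or by all remaining symbols if there are fewer. There are at most $2^{B(r-1)}$ colors. We now update all scales simultaneously.

\emph{Case 1: some scale $i<j$ has the color of $j$.} Replace $(\T_j^+,\T_j^-)$ by $(\mathcal C_j,\mathcal C_i)$, and $(\ell_j,g_j,h_j)$ by
\[
(\ell+2G_{j-1},\;g_j-2G_{j-1},\;h_j+1).
\]
Properties (P1) and (P3) hold for $m+1$. So does (P2), because both $|\mathcal C_i|$ and the number of unmarked copies in $\mathcal C_j$ are at most
$n2^\ell+2^{\ell+G_{j-1}}\le2^{\ell+2G_{j-1}}$.

\emph{Case 2: $j$ is the least scale of its color.} Append a path of $r$ nodes to the roots of both $\T_j^+$ and $\T_j^-$. Each new node extends the common prefix of the words by one symbol. Keep $\ell_j$ and $g_j$, and add $r$ to $h_j$. Again (P1)--(P3) hold.

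Case~2 applies to at most $2^{B(r-1)}$ scales. Hence one stage increases $\sum_jh_j$ by at most
\[
n+(r-1)2^{B(r-1)}\le n+4^{B(r-1)}\le2n .
\]
After stage $s$, some scale $j$ thus has $h_j\le2s+1$. Take its two trees and $\mu=2^{\ell_j+g_j}$. Their words agree because $sr\ge k$. By (P3), $g_j\ge6kG_{j-1}\ge6k$, which gives (ii). Finally, $sr+1\le k+r\le2k$ gives (iii).
\end{IEEEproof}

\smallskip
\noindent\textbf{Proof of statement (a):}
Take $H=k+1$ and $\T^+=\T^-=\T^\star$. Since $\lambda^H\le4$, inequality \eqref{eq:close} gives $1/\bar\rho\le2+9(k+1)\le20k$.

\noindent\textbf{Proof of statement (b):}
Take $H=2$, so that $\lambda=2$. For $0\le j\le2^{Bk}$, consider a root over $2^{(k+3)j}$ seeds. These in-degrees are at most $\Delta$, because $(k+3)2^{Bk}\le2^{3Bk}\le\log\Delta$. There are more trees than words, so two of them share a word. Name them so that $|\T^-|\le2^{-k-3}|\T^+|$. As $Z(\T^\pm)=2|\T^\pm|$, inequality \eqref{eq:close} gives $1/\bar\rho\le2+2(2+1)=8$.

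\noindent\textbf{Proof of statement (c):}
Take
\[
r=\min\Big\{k,\,1+\Big\lfloor\frac{\log n}{2B}\Big\rfloor\Big\},\quad s=\lceil k/r\rceil,\quad H=2s+1 .
\]
Choose the seed for this $H$ and apply Proposition~\ref{prop:mask}. Since $H\ge3$, we have $\lambda^H\le27/8$. Therefore
\[
Z(\T^+)+2\lambda^{k+1}Z(\T^-)\le\mu\Big(\frac{27}8+2^{-4k}+2^{2-3k}\Big)\le4\mu .
\]
By \eqref{eq:close}, $1/\bar\rho\le2+4H=8s+6\le22k/r$. The claim follows from $r\ge\min\{k,(\log n)/(2B)\}$. \hfill$\square$

\section{Size-Independent Quantized Weight-Balancing}\label{sec:alg}
We now give an algorithm whose start-up time and cost per hop have the orders found above. It uses no information on the size of the digraph or on the horizon $k$. Local arithmetic is exact, as Definition~\ref{def:alg} allows.

\begin{assumption}\label{ass:par}
The degrees of $\mathcal G$ are at most $\Delta$, and all agents use the parameters
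\begin{gather*}
p=\max\{B,\lceil\log W\rceil+3\},\quad F=\lceil2p/B\rceil,\\
h=\lceil W/p\rceil,\quad\theta=2^{-p},\quad G=\log\Delta .
\end{gather*}
\end{assumption}

For $z\ge0$, let $q(z)$ be the largest element not exceeding $z$ of the set
\[
\{0\}\cup\{G(1-\theta)^m:\ m=0,1,\dots,4^p-2\}.
\]
This set has $4^p$ elements, so one of them can be sent in a \emph{frame} of $F$ iterations. Since $2^p\ge8W$, its least positive element is at most $2^{W-(2^p-1)}\le\zeta\triangleq1/(8W)$. Hence $q(z)=G$ for $z\ge G$, and
\begin{equation}\label{eq:quant}
(1-\theta)z-\zeta\le q(z)\le z\qquad\text{for }0\le z<G .
\end{equation}

\begin{algorithm}[t]
\caption{Weight-Balancing with Multiplicative Increments}\label{alg}
\begin{algorithmic}
\State \textbf{Initialization}: $x_i=1$ and $v_i=0$ for all $i$. At all times, $a_{ij}=v_j+x_j$ for $j\in\mathcal N_i^-$.
\State Repeat the following steps, once per frame.
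\State \texttt{(S.1)} Each agent $i$ broadcasts $q(z_i)$, where
\[
z_i=\log\Big(1+\frac{b_i+d_i^+}{d_i^+x_i}\Big).
\]
\State \texttt{(S.2)} Each agent $i$ sets $x_j\leftarrow2^{q(z_j)}x_j$ for $j\in\mathcal N_i^-\cup\{i\}$.
\State \texttt{(S.3)} In every $8h$-th frame, it then sets $(v_j,x_j)\leftarrow(v_j+x_j/2,\,x_j/2)$ for $j\in\mathcal N_i^-\cup\{i\}$.
\end{algorithmic}
\end{algorithm}

The scheme is stated in Algorithm~\ref{alg}. Agent $i$ keeps copies of $(v_j,x_j)$ for itself and its in-neighbors, and so it knows $b_i$. Each weight consists of a frozen part $v_j$ and an active part $x_j$. Step \texttt{S.2} raises the active part toward the value at which $b_j$ would equal $-d_j^+$. Step \texttt{S.3} leaves the weights unchanged. Its purpose is to keep the required precision from growing with $k$. We call the $8h$ frames ending with an execution of \texttt{S.3} an \emph{epoch}.

\begin{theorem}\label{thm:upper}
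Let $\mathcal G$ be strongly connected, and let $\bA(k)$ be the weights generated by Algorithm~\ref{alg} after $k$ iterations, under Assumption~\ref{ass:par}. The following hold.

\noindent\texttt{(a) Convergence rate}: For all $k\ge8hF$,
\[
\|\bb(k)\|_1\le2|\mathcal E|,\qquad\|\bA(k)\|_1\ge\frac{k\,|\mathcal E|}{128F},
\]
and hence $\rho(\bA(k))\le256F/k$.

\noindent\texttt{(b) Asymptotic convergence}: $\bA(k)/\|\bA(k)\|_1$ converges to a balanced matrix that is positive on every edge.
\end{theorem}

The agents can divide their weights by the known number $k/(128F)$. By (a), the average edge weight is then at least one, and the total imbalance is at most $256F|\mathcal E|/k$.

\subsection{Proof of Theorem~\ref{thm:upper}}
Define $\bs\triangleq\mathbf1+\bP\bv-\bv$ and $\tau(\bu)\triangleq\bs+\bP\bu$. Both change only in \texttt{S.3}. We have $\langle\bs\rangle=|\mathcal E|$ and
\begin{equation}\label{eq:tau}
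\tau(\bx)_i-x_i=\frac{b_i+d_i^+}{d_i^+},\qquad z_i=\log\frac{\tau(\bx)_i}{x_i}.
\end{equation}

\noindent\underline{Step 1}: The gap between $\bx$ and $\tau(\bx)$ stays bounded.

\begin{lemma}\label{lem:inv}
At the start of every frame,
\[
\bx\le\tau(\bx),\qquad\bP\bx\le\Delta^2\bx,\qquad\mathbf0\le\bs\le2\Delta^2\bx .
\]
In particular, $z_i\ge0$ and $\tau(\bx)\le\Delta^3\bx$.
\end{lemma}
\begin{IEEEproof}
The inequalities hold initially. Let $\bx'$ be the result of \texttt{S.2}. Then $\bx\le\bx'\le\Delta\bx$ and $\bx'\le\tau(\bx)\le\tau(\bx')$. If $z_i\ge G$, then $x_i'=\Delta x_i$. If $z_i<G$, then $\sigma_i+(\bP\bx)_i<\Delta x_i\le\Delta x'_i$. In both cases,
\[
(\bP\bx')_i\le\Delta(\bP\bx)_i\le\Delta^2x_i',\qquad\sigma_i\le2\Delta x_i' .
\]
Step \texttt{S.3} preserves $\tau(\bx)-\bx$, by \eqref{eq:tau}, and it preserves the ratios $(\bP\bx)_i/x_i$. It replaces $\bx'$ by $\bx'/2$ and $\bs$ by $\bs+(\bP\bx'-\bx')/2$. The latter vector is at least $\bs/2$, because $\bx'\le\tau(\bx')$. It is at most $(4\Delta+\Delta^2)\,\bx'/2\le2\Delta^2(\bx'/2)$.
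\end{IEEEproof}

\smallskip
\noindent\underline{Step 2}: One epoch achieves $h$ unquantized steps, up to a constant factor.
Fix an epoch. Let $\bx^t$ be the active vector after $t$ executions of \texttt{S.2} in it, and let $\by^j\triangleq\tau^j(\bx^0)$.

\begin{lemma}\label{lem:epoch}
We have $\bx^{8h}\ge\by^h/4$.
\end{lemma}
\begin{IEEEproof}
Let $E(t,j)$ be the least $E\ge0$ such that $\by^j\le2^E\bx^t$. The map $\tau$ is monotone, and $\tau(c\bu)\le c\,\tau(\bu)$ for $c\ge1$ because $\bs\ge\mathbf0$. Thus Lemma~\ref{lem:inv} gives $E(0,j)\le3Gj$. Also $E(t,0)=0$, since $\bx^t$ is nondecreasing in $t$. For $j\ge1$, the same two properties of $\tau$ give
\[
\by^j\le2^{E(t,j-1)}\tau(\bx^t).
\]
By \eqref{eq:quant}, each agent $i$ satisfies either $\log x_i^{t+1}=\log x_i^t+G$ or
\[
\log x_i^{t+1}\ge\theta\log x_i^t+(1-\theta)\log\tau(\bx^t)_i-\zeta .
\]
Consequently,
\begin{align}
E(t+1,j)\le\max\big\{&E(t,j)-G,\nonumber\\
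&\theta E(t,j)+(1-\theta)E(t,j-1)+\zeta\big\}.\label{eq:rec}
\end{align}

For integers $u$, let $\Phi(u)=G(1-u)$ if $u\le0$, and $\Phi(u)=G(2\theta)^u$ if $u\ge0$. Then $\Phi(u)-G\le\Phi(u+1)$. We also have
\[
\theta\,\Phi(u)+(1-\theta)\,\Phi(u+4)\le\Phi(u+1).
\]
To see this, recall that $\theta\le1/16$. For $u\ge0$, use $\theta+(2\theta)^4\le2\theta$. For $u\le-1$, use $\Phi(u)=\Phi(u+1)+G$ and $\Phi(u+4)\le\Phi(u+1)-G/2$.

Induction on $t$ in \eqref{eq:rec} now yields
\[
E(t,j)\le\Phi(t-4j)+t\zeta .
\]
Since $hp\ge W$, we have $\Phi(4h)=2^{W-4h(p-1)}\le1$. Since $h\le W$, we have $8h\zeta\le1$. Hence $E(8h,h)\le2$.
\end{IEEEproof}

\smallskip
\noindent\textbf{Proof of statement (a):}
By \eqref{eq:tau} and Lemma~\ref{lem:inv}, $b_i\ge-d_i^+$ at all times. The balances sum to zero, so $\|\bb\|_1\le2|\mathcal E|$.

Next, $\langle\by^h\rangle=\langle\bx^0\rangle+h|\mathcal E|$. By Lemma~\ref{lem:epoch}, each execution of \texttt{S.3} adds at least $h|\mathcal E|/8$ to $\langle\bv\rangle$. For $k\ge8hF$, at least $k/(16hF)$ epochs are complete. The claim follows from $\|\bA(k)\|_1\ge\langle\bv\rangle$.

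\noindent\textbf{Proof of statement (b):}
The vectors $(\bv+\bx)/\langle\bv+\bx\rangle$ lie in a compact set. By (a), every limit point $\bu$ satisfies $\bu\ge\mathbf0$, $\langle\bu\rangle=1$ and $\bP\bu=\bu$. The matrix $\bP$ is nonnegative and irreducible. By the Perron--Frobenius theorem, there is only one such vector, and it is positive. \hfill$\square$

\section{Optimal Number of Iterations}\label{sec:opt}
The two theorems combine as follows.

\begin{corollary}\label{cor}
For the algorithms of Definition~\ref{def:alg}, the following hold.

\noindent\texttt{(a) Complexity}: If $24\le1/\varepsilon\le2^{\sqrt W}$, then $K_B(\varepsilon,\Delta)$ has the order \eqref{eq:main}, with absolute constants. The upper bound holds for all $\varepsilon\in(0,1]$.

\noindent\texttt{(b) Onset of the unquantized rate}: Let $C>0$ and $k>22C$. If $\rho_B^*(k,\Delta)\le C/k$, then
\[
16k>(\log\Delta)^{c},\qquad c=\frac1{2^{44BC}+1}.
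\]
\end{corollary}
\begin{IEEEproof}
(a) Theorem~\ref{thm:upper} gives $K_B\le\max\{8hF,\lceil256F/\varepsilon\rceil\}$. Here $F\le3p/B$, $hF\le3(W+p)/B$ and $p\le B+\log W+4$. This proves the upper bound.

For the lower bound, let $k=K_B(\varepsilon,\Delta)$. Theorem~\ref{thm:lower}(a) and (b) give $k\ge1/(20\varepsilon)$ and $k>W/(3B)$. The third term of \eqref{eq:main} is also $O(k)$ if $W$ is below an absolute constant, or if $k\ge W/\varepsilon$. In the remaining case, $\log(16k)\le4+\log W+\sqrt W$, so $n\ge W^{1/3}$ in Theorem~\ref{thm:lower}(c). Since $\varepsilon<1/22$, that statement yields $k\ge(\log W)/(132B\varepsilon)$.

(b) By Theorem~\ref{thm:lower}(c), either $n=0$ or $\log n\le44BC$. In both cases, $W/\log(16k)<n+1\le2^{44BC}+1$.
\end{IEEEproof}

In particular, let $\max\{24,W\}\le1/\varepsilon\le2^{\sqrt W}$. Then $\Theta(\log\log\log\Delta)$ bits per broadcast are necessary and sufficient to finish in the $O(1/\varepsilon)$ iterations that real-valued messages allow.

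\section{Conclusions}\label{sec:concl}
The rate $O(1/k)$ of \cite{LMS18} can be made independent of the size of the network. With one bit per broadcast and a known degree bound $\Delta$, relative imbalance $O(\log\log\log\Delta)/k$ is reached after $O(\log\log\Delta)$ iterations. Among deterministic anonymous algorithms this start-up time is optimal. So is the triple-logarithmic factor, in the accuracy range of Corollary~\ref{cor}(a).

The lower bound is asymptotic in $\Delta$, and the size of the digraph that realizes it depends on the algorithm. It does not cover identifiers or randomization, nor does it limit the asymptotic rate on one fixed digraph. Whether the constant in front of $1/k$ must still grow with $\Delta$ when $k\ge\log\Delta$ remains open.

\end{document}
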